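# Output-Sensitive Observability Blocking for Functional Privacy without Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest set of nodes of an $n$-node linear network that must be withheld from measurement so that a given linear functional of the state cannot be inferred. Zhang, Cheng and Xia solved this problem in $O(n^{k+2}k^3)$ operations when the state matrix is diagonalizable, its eigenvectors are available, and its geometric multiplicities are at most $k$. For every fixed $k$, we remove diagonalizability and lower the cost to $\tilde O(n^\omega+n\sigma^{k-1})$, where $\sigma\le n$ is the optimal value and $\omega$ can be taken to be $2.38$. The algorithm is deterministic in exact arithmetic when the eigenvalues are given. For integer data, a randomized version needs no spectral information and has the same running time, apart from reading the input. Under the randomized Strong Exponential Time Hypothesis, the term $n\sigma^{k-1}$ admits no polynomial improvement where it dominates, so the worst-case exponent is exactly $k$ for each $k\ge3$. For fixed $k\ge2$, we also give a randomized $(1+\eta)$-approximation with cost $\tilde O(n^\omega+n\eta^{-2(k-1)})$, and an exact polynomial algorithm for entry-wise protection of a fixed number of functionals.

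**Index Terms:** Observability blocking, functional observability, network privacy, fine-grained complexity.

## I. Introduction

Measurements taken at a few nodes of a network can reveal states located elsewhere. The usual defenses perturb the released signals [1], [2] or encrypt them [3]. A different line of work makes the confidential quantity unobservable, for instance by feedback [4] or by modifying inputs and outputs [5].

Within this line, Zhang, Cheng and Xia [6] asked for the fewest nodes to block from measurement so that a functional $Fx$ is hidden, either as a vector or in every entry. They proved both problems NP-hard. Their main algorithmic result [6, Theorem 2] solves the vector-wise problem in $O(n^{k+2}k^3)$ operations under three assumptions: the eigenvalues and eigenvectors of the state matrix $A$ are available, $A$ is diagonalizable, and its geometric multiplicities are at most $k$. For the entry-wise problem they gave a greedy method.

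The case $F=I$ is the sensor removal problem of [7], whose algorithm also has exponent $k+2$ for $n$ sensors and $k\ge2$. Its decision version is studied in [8]. In that case eigenvectors suffice even if $A$ has nontrivial Jordan blocks. For general $F$ they do not, because the PBH-like test used in [6] fails for such matrices [9]. The criteria of [9], [10] cover more matrices, but they test a given output matrix and do not optimize the blocked set. To our knowledge, no polynomial algorithm has been given for general $F$ under the multiplicity bound alone.

This paper makes three contributions, all for fixed $k\ge2$. First, we solve the vector-wise problem for any Jordan structure in $\tilde O(n^\omega+n\sigma^{k-1})$ operations when the eigenvalues are given (Theorem 2). For integer data, randomization removes the need for eigenvalues (Theorem 3). Second, we prove a conditional lower bound matching the term $n\sigma^{k-1}$, even for diagonalizable networks with one target node (Theorem 1). Third, we obtain a randomized approximation scheme in which the exponent of $n$ does not depend on $k$ (Theorem 4), and an exact algorithm for the entry-wise problem with a fixed number of functionals (Theorem 5).

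The method replaces eigenspaces by modules of rank $k$ over local rings, and it draws on several earlier ideas. Enumerating $k-1$ rows is the idea of [6], [7], and Proposition 2 below resembles the fact that an optimal $p$-adic regression hyperplane passes through data points [11]. Output-sensitive optimization with few violated constraints, and peeling, come from computational geometry [12], [13]. Chinese remainder encodings were used for fine-grained lower bounds in [14]. The fine-grained complexity of the related problem of finding collinear points is studied in [15].

Section II states the problems and Section III gives an algebraic criterion for blocking. Section IV proves the lower bound, and Section V presents the algorithms. Section VI contains an example, and Section VII concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$. The $i$th unit column is $e_i$, the matrix $I_{\mathcal T}$ consists of the rows of the identity indexed by $\mathcal T$, and $\mathbf{col}\{\cdot\}$ stacks rows. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; $\omega=2.38$ is admissible. The symbol $\tilde O$ hides factors polylogarithmic in the input size. All hidden factors may depend on $k$.

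## II. Problem Formulation

Consider the network
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Fx(t),$$
where $x_i$ is the state of node $i\in[n]$. The matrix $F$ has nonzero rows $f_1,\dots,f_r$, with $r\le n$. An adversary knows the model and observes $u$ and $y$. The triple $(A,C,F)$ is *functionally observable* if these signals always determine $z(0)$.

Blocking a set $\mathcal S\subseteq[n]$ forces the columns of $C$ indexed by $\mathcal S$ to be zero. The most informative output matrix then left is $I_{[n]\setminus\mathcal S}$. Protection against every output matrix therefore leads to the following problems [6].

**Problem 1 (vector-wise protection).** Minimize $|\mathcal S|$ such that $(A,I_{[n]\setminus\mathcal S},F)$ is not functionally observable.

**Problem 2 (entry-wise protection).** Minimize $|\mathcal S|$ such that none of the triples $(A,I_{[n]\setminus\mathcal S},f_j)$, $j\in[r]$, is functionally observable.

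Their optimal values are denoted by $\sigma$ and $\sigma_2$. We keep only one structural assumption of [6].

**Assumption 1.** Every eigenvalue of $A$ has geometric multiplicity at most $k$, where $k$ is a fixed integer with $2\le k\le n$.

The Jordan blocks may have any size. Matrices whose geometric multiplicities all equal one are covered by $k=2$.

## III. Functional Observability

For $\mathcal T\subseteq[n]$, let $M(\mathcal T)$ be the span of the rows $e_i^\top A^j$ with $i\in\mathcal T$ and $j\ge0$.

**Lemma 1** (see [9, Theorem 1]). The triple $(A,I_{\mathcal T},F)$ is functionally observable if and only if every row of $F$ lies in $M(\mathcal T)$.

We say that $\mathcal S$ *blocks* a row $f$ if $f\notin M([n]\setminus\mathcal S)$. Problem 1 asks to block some row of $F$, and Problem 2 asks to block every row. Blocking is a rank condition, so it makes sense over any field $K$ and is unaffected by field extension. Over a general field, Assumption 1 refers to eigenvalues in the algebraic closure.

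Make $K^{1\times n}$ a $K[s]$-module by setting $s\cdot w=wA$. Then $M(\mathcal T)$ is the submodule generated by the $e_i^\top$, $i\in\mathcal T$. The number of nonconstant invariant factors of $A$ equals its largest geometric multiplicity. Hence the Frobenius normal form gives an isomorphism
$$K^{1\times n}\cong K[s]/(\mu_1)\oplus\cdots\oplus K[s]/(\mu_k),\tag{1}$$
where $\mu_1\mid\cdots\mid\mu_k$ and some $\mu_j$ may equal $1$. Let $v_i\in K[s]^{1\times k}$ represent $e_i^\top$ under (1), and let $g\in K[s]^{1\times k}$ represent a row $f$.

Let $\mathcal P$ be the set of monic irreducible factors of $\mu_k$. For $K=\mathbb C$ these are the polynomials $s-\lambda$, with $\lambda$ an eigenvalue. For $\pi\in\mathcal P$ and $a\in K(s)$, let $\nu_\pi(a)$ be the exponent of $\pi$ in $a$, with $\nu_\pi(0)=\infty$. Put
$$R_\pi=\{a\in K(s):\nu_\pi(a)\ge0\},\qquad n_\pi=\nu_\pi(\mu_k)\deg\pi .$$
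Then
$$\sum_{\pi\in\mathcal P}n_\pi=\deg\mu_k\le n.\tag{2}$$
Let $L_\pi(\mathcal T)\subseteq R_\pi^{1\times k}$ be the $R_\pi$-span of the $v_i$, $i\in\mathcal T$, and of the $k$ *relation rows* $\pi^{\nu_\pi(\mu_j)}e_j^\top$. We say that $\mathcal S$ *blocks $g$ at $\pi$* if $g\notin L_\pi([n]\setminus\mathcal S)$.

**Proposition 1.** A set $\mathcal S$ blocks $f$ if and only if it blocks $g$ at some $\pi\in\mathcal P$.

*Proof:* Let $L$ be the $K[s]$-span of the $v_i$, $i\notin\mathcal S$, and of the rows $\mu_je_j^\top$. By (1), $\mathcal S$ blocks $f$ exactly when the ideal $\{c\in K[s]:cg\in L\}$ is proper. This ideal contains $\mu_k$, so it is proper exactly when it lies in $(\pi)$ for some $\pi\in\mathcal P$. By clearing denominators, it lies in $(\pi)$ exactly when $g$ is outside the $R_\pi$-span of $L$. That span is $L_\pi([n]\setminus\mathcal S)$. $\square$

When working at $\pi$, we reduce the entries of $g$ and of all $v_i$ modulo $\pi^{\nu_\pi(\mu_k)}$. This changes them only by combinations of relation rows, and all entries then have degree at most $n_\pi$.

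The next lemma shows that $k$ nodes suffice to generate any $L_\pi(\mathcal T)$, however long the Jordan chains are.

**Lemma 2.** In a finite family of rank $k$ in $R_\pi^{1\times k}$, any $k$ members whose determinant has the least valuation $\nu_\pi$ form a basis of the $R_\pi$-span of the family.

*Proof:* By Cramer's rule, each coordinate of a member with respect to the chosen rows is a $k\times k$ minor of the family divided by the chosen determinant. Its valuation is therefore nonnegative. $\square$

## IV. Complexity Analysis

We use the randomized form of the Strong Exponential Time Hypothesis (SETH) [16]. It states that for every $\delta>0$ there is a $c$ such that no bounded-error algorithm decides satisfiability of $c$-CNF formulas on $m$ variables in time $O(2^{(1-\delta)m})$. Time is measured on a word RAM.

**Theorem 1.** Fix $k\ge3$, $\varepsilon>0$ and $\gamma\in(0,1]$ with $\gamma(k-1)>1$. Under SETH, no bounded-error algorithm computes $\sigma$ in time
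$$O\big(n^{1+\gamma(k-1)-\varepsilon}\big)$$
on all instances that satisfy Assumption 1 and $\sigma\le n^\gamma$. This holds even if $F$ is a single unit row and $A$ is a diagonalizable, lower triangular integer matrix with $O(\log n)$-bit entries. In particular, time $O(n^{k-\varepsilon})$ is impossible under SETH.

*Proof:* Put $d=k-1$, and decrease $\varepsilon$ so that $1+\gamma d-\varepsilon>2$. Let $\Phi$ be a $c$-CNF formula with $m$ variables and $h$ clauses, where $2\le h=O(m^c)$. Let $\tau$ be an integer constant to be chosen later, and put $a=\lceil(\tau+c+1)/\gamma\rceil$. After adding $O(1)$ unused variables, $m=(a+d\tau)l$ for an integer $l$, which we may assume to be large.

*Step 1: encoding assignments.* Index the assignments of the first $al$ variables by $\alpha\in[N]$, where $N=2^{al}$. Split the remaining variables into $d$ groups, each made of $\tau$ blocks of $l$ variables. Give the $d\tau$ blocks distinct primes in $[2^l,2^{l+1}]$.

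A vector $\xi\in\mathbb Z^d$ encodes an assignment of these variables: the block of group $j$ with prime $p$ receives the $l$ lowest bits of $\xi_j\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $\xi\in\{0,\dots,X\}^d$, where $X=2^{\tau(l+1)}$.

For a clause $\Gamma$, let $q_{\Gamma j}$ be the product of the primes of the blocks of group $j$ that contain a variable of $\Gamma$. Put $q_\Gamma=\prod_jq_{\Gamma j}\le2^{c(l+1)}$ and
$$\psi_\Gamma(\xi)=\sum_{j=1}^d\frac{q_\Gamma}{q_{\Gamma j}}\,\xi_j .$$
This form maps $\{0,\dots,X\}^d$ into $\{0,\dots,Y\}$, where $Y=d\,2^{c(l+1)}X$. For each prime $p\mid q_{\Gamma j}$,
$$\xi_j\equiv(q_\Gamma/q_{\Gamma j})^{-1}\psi_\Gamma(\xi)\pmod p.\tag{3}$$
Given $\alpha$ and an integer $y$, use (3) with $y$ in place of $\psi_\Gamma(\xi)$ to obtain values for all variables of $\Gamma$. Call $(\alpha,y)$ *good for $\Gamma$* if these values satisfy $\Gamma$. The assignment encoded by $(\alpha,\xi)$ then satisfies $\Gamma$ exactly when $(\alpha,\psi_\Gamma(\xi))$ is good for $\Gamma$.

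*Step 2: the network.* The nodes, in order, are:

- *sources* $(\alpha,j)$, for $\alpha\in[N]$ and $0\le j\le d$;
- one *target*, which is the node selected by $F$;
- *tests* $(j,y)$ for $j\in[d]$, $y\in[X]$, and $(\Gamma,y)$ for each clause $\Gamma$ and $0\le y\le Y$.

There are $n_0=dX+h(Y+1)$ tests. For large $l$,
$$n_0+1\le2^{(\tau+c+1)l}\le N^\gamma,\qquad N\le n\le(k+1)N.\tag{4}$$

We specify $A$ through its eigenvectors. The eigenspace for the eigenvalue $\alpha\in[N]$ is parametrized by $(\xi_0,\xi)\in\mathbb R\times\mathbb R^d$ as follows.

| Node | Entry |
|---|---|
| source $(\alpha,j)$ | $\xi_j$ |
| any other source | $0$ |
| target | $\xi_0$ |
| test $(j,y)$ | $\xi_j-y\xi_0$ |
| test $(\Gamma,y)$ with $(\alpha,y)$ good for $\Gamma$ | $\psi_\Gamma(\xi)-y\xi_0$ |
| any other test $(\Gamma,y)$ | $\xi_0$ |

The eigenvalue $0$ has the eigenvector equal to $1$ on the target and on all tests, and $0$ on the sources. The unit vectors of the tests have the eigenvalues $N+1,\dots,N+n_0$.

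Let $\Lambda_1$ and $\Lambda_2$ be the diagonal matrices of the eigenvalues attached to the sources and to the tests. The eigenvector matrix $P$ and the matrix $A=P\,\mathrm{diag}(\Lambda_1,0,\Lambda_2)P^{-1}$ are
$$P=\begin{bmatrix}I&0&0\\ w&1&0\\ W&\mathbf 1&I\end{bmatrix},\qquad
A=\begin{bmatrix}\Lambda_1&0&0\\ w\Lambda_1&0&0\\ W\Lambda_1+\Lambda_2(\mathbf 1w-W)&-\Lambda_2\mathbf 1&\Lambda_2\end{bmatrix},$$
where $w$ and $W$ are read from the table and $\mathbf 1$ is a column of ones. Thus $A$ is diagonalizable with geometric multiplicities at most $k$. Its entries are integers of magnitude $O(n^2)$, and it can be written down in time $\tilde O(n^2)$.

*Step 3: the optimal value.* Since $A$ is diagonalizable, the unobservable subspace of $(A,I_{\mathcal T})$ is spanned by the eigenvectors that vanish on $\mathcal T$. So $\sigma$ is the least support size of an eigenvector that is nonzero at the target. The eigenvalue $0$ gives support size $n_0+1$, and hence $\sigma\le n^\gamma$ by (4).

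Every other such eigenvector belongs to some $\alpha\in[N]$ and can be scaled so that $\xi_0=1$. Consider its $k+1+n_0$ entries at the sources $(\alpha,j)$, the target and the tests. Zeros among them can occur only in the following $d+h$ families.

- For each $j\in[d]$, the source $(\alpha,j)$ and the tests $(j,y)$ contain at most one zero. They contain one exactly when $\xi_j\in\{0,\dots,X\}$.
- For each $\Gamma$, the tests $(\Gamma,y)$ contain at most one zero. If $\xi\in\{0,\dots,X\}^d$, they contain one exactly when the assignment encoded by $(\alpha,\xi)$ satisfies $\Gamma$.

The support size is therefore at least $n_0+2-h$, with equality exactly when $\xi\in\{0,\dots,X\}^d$ and $(\alpha,\xi)$ encodes a satisfying assignment. Since $h\ge2$, this number is less than $n_0+1$. Hence $\Phi$ is satisfiable if and only if $\sigma=n_0+2-h$.

*Step 4: running time.* By (4), the supposed algorithm decides $\Phi$ in time $O(2^{\rho m})$, where
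$$\rho=\frac{1+\gamma d-\varepsilon}{1+d\tau/a}.$$
As $\tau\to\infty$ we have $\tau/a\to\gamma$, so $\rho\to1-\varepsilon/(1+\gamma d)\le1-\varepsilon/k$. Choose $\tau$ with $\rho\le1-\varepsilon/(2k)$. This saving does not depend on $c$, which contradicts SETH. $\square$

## V. Algorithms

We first count arithmetic operations and comparisons in $K$, with respect to any fixed total order on its elements. For $K=\mathbb C$ the lexicographic order will do. Section V-B turns to running time on integer data.

The following standard results are used.

- The Frobenius form and a transformation to it can be computed deterministically in $\tilde O(n^\omega)$ field operations [17].
- For polynomials of degree $O(D)$, multiplication, division, extended gcd and expansion in powers of $\pi$ each cost $\tilde O(D)$. So does simultaneous reduction modulo polynomials of total degree $O(D)$ [18, Chapters 8–11].

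Given $\mathcal P$, it follows from (2) that the reduced rows $v_i$ and the reduced representatives of $f_1,\dots,f_r$ can be computed for all $\pi$ in $\tilde O(n^\omega)$ operations in total.

### A. Exact algorithm for Problem 1

The algorithm has two parts. The first discards, at each $\pi$, all but $O(\sigma)$ nodes. The second solves the small instance that remains.

#### 1) Peeling

Fix $\pi$ and put $\mathcal T_0=[n]$. For $j=1,2,\dots$, use Lemma 2 to choose a *layer* $\mathcal B_j\subseteq\mathcal T_{j-1}$ with
$$|\mathcal B_j|\le k,\qquad L_\pi(\mathcal B_j)=L_\pi(\mathcal T_{j-1}),$$
and put $\mathcal T_j=\mathcal T_{j-1}\setminus\mathcal B_j$. Once a layer is empty, all later layers are taken to be empty. Define
$$\mathcal U_\pi(\beta)=\mathcal B_1\cup\dots\cup\mathcal B_\beta,\qquad \ell(\pi,g)=\min\{j:g\notin L_\pi(\mathcal T_j)\}.$$
We have $\ell(\pi,g)\ge1$, because $L_\pi([n])=R_\pi^{1\times k}$. Also, $\ell(\pi,g)=\infty$ exactly when $g\in L_\pi(\emptyset)$, in which case no set blocks $g$ at $\pi$.

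**Lemma 3.**

(a) If $\ell=\ell(\pi,g)$ is finite, the least size of a set blocking $g$ at $\pi$ lies between $\ell$ and $k\ell$.

(b) If $\mathcal S$ blocks $g$ at $\pi$ and $|\mathcal S|\le\beta$, then $\mathcal S\cap\mathcal U_\pi(\beta)$ also blocks $g$ at $\pi$.

(c) The layers and $\ell(\pi,g)$ can be computed in $\tilde O(n\,n_\pi)$ operations.

*Proof:* (a) The set $\mathcal U_\pi(\ell)$ blocks $g$ at $\pi$ and has at most $k\ell$ elements. For $j\le\ell$ we have $g\in L_\pi(\mathcal T_{j-1})=L_\pi(\mathcal B_j)$. So every blocking set meets each of the disjoint layers $\mathcal B_1,\dots,\mathcal B_\ell$.

(b) Some layer $\mathcal B_j$ with $j\le\beta+1$ is disjoint from $\mathcal S$. Then
$$L_\pi(\mathcal T_\beta)\subseteq L_\pi(\mathcal T_{j-1})=L_\pi(\mathcal B_j)\subseteq L_\pi([n]\setminus\mathcal S).$$
Unblocking the nodes of $\mathcal S\cap\mathcal T_\beta$ therefore leaves the last module unchanged.

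(c) Place the nodes at the leaves of a balanced binary tree. At each vertex, store at most $k$ of the undeleted nodes below it that generate the same module $L_\pi$ as all of them. To update a vertex, apply Lemma 2 to the relation rows and the at most $2k$ rows stored at its children, and keep the nodes of the chosen basis. This needs a constant number of determinants and costs $\tilde O(n_\pi)$.

The root supplies the next layer. Deleting a node requires $O(\log n)$ updates, and each node is deleted at most once. Finally, each of the at most $n+1$ tests $g\in L_\pi(\mathcal B_j)$ costs $\tilde O(n_\pi)$, by Lemma 2 and Cramer's rule. $\square$

#### 2) Solving a local instance

A *local instance* consists of $\pi$, a row $g$, a family $\mathcal H$ of $k$ linearly independent rows, and a set $\mathcal U\subseteq[n]$ of nodes with nonnegative costs. All entries are polynomials of degree at most $n_\pi$. A set $\mathcal S\subseteq\mathcal U$ is *feasible* if $g$ is outside the $R_\pi$-span of $\mathcal H$ and the $v_i$, $i\in\mathcal U\setminus\mathcal S$. Let $\mathcal V$ be the family formed by $\mathcal H$ and all $v_i$, $i\in\mathcal U$.

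A column $\varphi\in K(s)^k$ is a *witness* if $g\varphi=1$ and $\nu_\pi(h\varphi)>0$ for all $h\in\mathcal H$. For a witness, put
$$\mathcal S(\varphi)=\{i\in\mathcal U:\nu_\pi(v_i\varphi)\le0\}.$$
These sets take the place of the eigenvector supports used in [6].

**Proposition 2.** For every witness $\varphi$, the set $\mathcal S(\varphi)$ is feasible. Conversely, every feasible set contains $\mathcal S(\varphi)$ for a witness $\varphi$ that annihilates $k-1$ linearly independent members of $\mathcal V$.

*Proof:* Every row $v$ in the span of $\mathcal H$ and the $v_i$, $i\in\mathcal U\setminus\mathcal S(\varphi)$, satisfies $\nu_\pi(v\varphi)>0$. Since $g\varphi=1$, the row $g$ is outside this span.

Conversely, let $\mathcal S$ be feasible. By Lemma 2, the family formed by $\mathcal H$ and the $v_i$, $i\in\mathcal U\setminus\mathcal S$, contains a basis $w_1,\dots,w_k$ of its span. Write $g=\sum_jc_jw_j$ over $K(s)$. Some coefficient has negative valuation, say $c_k$. Define $\varphi$ by $w_j\varphi=0$ for $j<k$ and $w_k\varphi=1/c_k$. Then $g\varphi=1$, and $\nu_\pi(v\varphi)\ge-\nu_\pi(c_k)>0$ for every $v$ in the span. So $\varphi$ is a witness and $\mathcal S(\varphi)\subseteq\mathcal S$. $\square$

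We enumerate only $k-2$ of the annihilated rows. The remaining degree of freedom is handled by solving congruences in one unknown.

**Algorithm 1: Solving a local instance**

For each choice $\mathcal J$ of $k-2$ members of $\mathcal V$ that together with $g$ are linearly independent, do the following.

1. Take the first $h\in\mathcal H$ for which $Q=\mathbf{col}\{g,\mathcal J,h\}$ is nonsingular. Put $\kappa=\nu_\pi(\det Q)+1$ and $\varphi(\zeta)=Q^{-1}(e_1+\zeta e_k)$.
2. For each $v\in\mathcal V$, let $a_v$ and $b_v$ be the first and last entries of $v\,\mathrm{adj}(Q)$. Solve
$$a_v+\zeta b_v\equiv0\pmod{\pi^\kappa}.\tag{5}$$
If there are solutions, they form one residue class modulo $\pi^{\kappa_v}$, where $\kappa_v=\kappa-\min\{\kappa,\nu_\pi(b_v)\}$. Let $\zeta_v$ be its reduced representative, with $\zeta_v=0$ if $\kappa_v=0$.
3. Call $\varphi(\zeta_v)$ a *candidate* if $\zeta_v$ satisfies the congruences of all members of $\mathcal H$. Its cost is the total cost of the nodes whose congruences $\zeta_v$ violates.

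Return a cheapest candidate $\varphi$ and the set $\mathcal S(\varphi)$.

**Proposition 3.** There are at most $(|\mathcal U|+k)^{k-1}$ candidates. Each is a witness, and every feasible set contains $\mathcal S(\varphi)$ for some candidate $\varphi$. If a feasible set exists, Algorithm 1 finds one of minimum cost in $\tilde O\big(n_\pi(|\mathcal U|+k)^{k-1}\big)$ operations.

*Proof:* A candidate is determined by $(\mathcal J,v)$, which gives the count. We have $g\varphi(\zeta)=1$ and $v\varphi(\zeta)=(a_v+\zeta b_v)/\det Q$. For $\zeta\in R_\pi$, congruence (5) is therefore equivalent to $\nu_\pi(v\varphi(\zeta))>0$. Hence every candidate $\varphi$ is a witness, and its cost is that of $\mathcal S(\varphi)$.

Let $\mathcal S$ be feasible. Take $\varphi$ from Proposition 2, and let $\mathcal J$ consist of $k-2$ of the annihilated rows. Since $g\varphi=1$, this $\mathcal J$ is enumerated. Moreover $\varphi=\varphi(\zeta)$ with $\zeta=h\varphi\in R_\pi$.

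The congruences satisfied by $\zeta$ include those of $\mathcal H$. Among all satisfied congruences, take one with the largest $\kappa_v$. Then $\zeta_v\equiv\zeta\pmod{\pi^{\kappa_v}}$, so $\zeta_v$ satisfies every congruence that $\zeta$ does. Thus $\varphi(\zeta_v)$ is a candidate and $\mathcal S(\varphi(\zeta_v))\subseteq\mathcal S$.

For the cost, note that $\deg\pi^\kappa\le(k+1)n_\pi$. Each congruence is therefore solved in $\tilde O(n_\pi)$ operations by the extended Euclidean algorithm. Represent its solution class by the word formed by the first $\kappa_v$ digits of $\zeta_v$ in base $\pi$. A polynomial satisfies the congruence exactly when its digit sequence begins with this word.

Insert these words into a prefix tree, keeping the children of each vertex in a balanced search tree. At each vertex, record the total node cost and the number of members of $\mathcal H$ whose words end there. Step 3 for one $\zeta_v$ then amounts to following at most $\kappa$ digits from the root and adding the records. An insertion or a traversal costs $O(\kappa\deg\pi\,\log n)$. Each $\mathcal J$ thus costs $\tilde O(n_\pi(|\mathcal U|+k))$, and there are at most $(|\mathcal U|+k)^{k-2}$ choices. $\square$

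#### 3) The complete procedure

Since $M(\mathcal T)$ is a submodule, Problem 1 depends only on the submodule generated by the rows of $F$. We may therefore replace their representatives by a set $\mathcal G$ of at most $k$ rows.

To compute $\mathcal G$, apply unimodular operations to pairs of rows, using extended gcds, until at most one row is nonzero in the first column. Set that row aside and continue with the next column, reducing entries modulo $\mu_k$ after each operation. This costs $\tilde O(rn)$.

**Algorithm 2: Solving Problem 1**

1. Compute (1), the set $\mathcal G$, and the reduced rows at every $\pi\in\mathcal P$.
2. Compute the layers at every $\pi$, and put $\beta=k\min_{\pi\in\mathcal P,\,g\in\mathcal G}\ell(\pi,g)$.
3. For each $(\pi,g)$ with $\ell(\pi,g)\le\beta$, run Algorithm 1 with unit costs, $\mathcal U=\mathcal U_\pi(\beta)$, and $\mathcal H$ a basis of $L_\pi(\mathcal B_{\beta+1})$ given by Lemma 2.
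4. Return the smallest set found.

**Theorem 2.** Suppose that Assumption 1 holds and that $\mathcal P$ is given; for $K=\mathbb C$, this means that the eigenvalues are given. Then Algorithm 2 solves Problem 1 deterministically in
$$\tilde O\big(n^\omega+n\sigma^{k-1}\big)$$
operations. In particular, its cost is $\tilde O(n^\omega)$ for $k=2$ and $\tilde O(n^k)$ for $k\ge3$.

*Proof:* Proposition 1 and Lemma 3(a) give $\sigma\le\beta\le k\sigma$, so
$$|\mathcal U_\pi(\beta)|\le k^2\sigma.\tag{6}$$
In Step 3, $\mathcal H$ is a basis of $L_\pi([n]\setminus\mathcal U)$. Hence a subset of $\mathcal U$ is feasible exactly when it blocks $g$ at $\pi$. The set $\mathcal U$ itself is feasible because $\ell(\pi,g)\le\beta$. Every call therefore returns a feasible set for Problem 1.

An optimal set $\mathcal S^*$ blocks some $g\in\mathcal G$ at some $\pi$. This pair is processed, since $\ell(\pi,g)\le\sigma\le\beta$. By Lemma 3(b) and optimality, $\mathcal S^*\subseteq\mathcal U_\pi(\beta)$. The corresponding call returns a set of size $\sigma$ by Proposition 3.

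Step 1 costs $\tilde O(n^\omega)$. By Lemma 3(c), Proposition 3 and (6), the remaining work at $\pi$ costs $\tilde O(n_\pi(n+\sigma^{k-1}))$. Summing with (2) proves the bound. $\square$

**Remark 1.** For diagonalizable $A$, a tighter count of the enumeration in [6] gives $O(n^{k+1})$. Theorem 2 improves on that count as well, and its cost is $\tilde O(n^\omega)$ whenever $\sigma\le n^{(\omega-1)/(k-1)}$. Arbitrary nonnegative node costs can be handled in $\tilde O(n^\omega+n^k)$ operations, by running Algorithm 1 for every $(\pi,g)$ with $\mathcal U=[n]$ and the relation rows as $\mathcal H$.

### B. Integer data without eigenvalues

For integer data we run Algorithm 2 modulo a random prime. Although there are $2^n$ sets of nodes, a prime of logarithmic length is very likely to preserve the status of all of them.

**Lemma 4.** Let $A$ and $F$ have integer entries of at most $b$ bits, and let Assumption 1 hold. There is a nonzero integer $\Delta$ with $\log|\Delta|\le b\,n^{O(k)}$ such that, for every prime $p\nmid\Delta$:

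(a) $A\bmod p$ satisfies Assumption 1;

(b) for every $j$, the same sets block $f_j$ over $\mathbb Q$ and over $\mathbb F_p$.

*Proof:* Let $\mathcal D$ be the family of $n\times n$ minors of $\mathbf{col}\{sI-A,I,F\}$ that use at least $n-k$ rows of $sI-A$, indexed by their row sets. It has $n^{O(k)}$ members. Over an algebraically closed field $K$, call $(\mathrm{ord}_\lambda D)_{D\in\mathcal D}$ the *pattern* of $\lambda\in K$, where $\mathrm{ord}_\lambda$ is the order of vanishing. We first show that the set of patterns determines both Assumption 1 and, given that assumption, the blocking sets.

We have $\mathrm{rank}(\lambda I-A)\ge n-k$ exactly when some member of $\mathcal D$ is nonzero at $\lambda$, because independent rows can be completed by unit rows. So the patterns determine whether Assumption 1 holds.

Now suppose that it holds. The module $K^{1\times n}$ is the quotient of $K[s]^{1\times n}$ by the row module of $sI-A$. As in Proposition 1, $f_j\notin M(\mathcal T)$ exactly when, over the local ring at some $\lambda$, adjoining $f_j$ enlarges the row module of $\mathbf{col}\{sI-A,I_{\mathcal T}\}$. Both row modules are free of rank $n$. By Lemma 2 in dimension $n$, they differ exactly when adjoining $f_j$ lowers the least order at $\lambda$ of an $n\times n$ minor.

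For either row module $L$, this least order is attained by a member of $\mathcal D$. Indeed, take $n-k$ rows of $sI-A$ that are independent at $s=\lambda$. They are independent in $L/(s-\lambda)L$, so other generating rows extend them to a basis of that space. By Nakayama's lemma, the resulting $n$ rows form a basis of $L$, and their determinant has the least order. Hence the patterns determine the blocking sets.

It remains to preserve the set of patterns. Let $\Pi\in\mathbb Z[s]$ be the product of the nonzero members of $\mathcal D$. Let $P_1,P_2,\dots$ be its distinct nonconstant primitive irreducible factors, and let $\Pi_0$ be their product. Define $\Delta$ as the leading coefficient of $\Pi$ times the discriminant of $\Pi_0$.

Each nonzero $D\in\mathcal D$ has the form $c_D\prod_iP_i^{m_{Di}}$ with $c_D\in\mathbb Z$. If $p\nmid\Delta$, then modulo $p$ each $c_D$ is nonzero, and the $P_i$ keep their degrees, have simple roots and are pairwise coprime. In both characteristics, the patterns on the nonzero members of $\mathcal D$ are therefore the vectors $(m_{Di})_D$, one for each $i$, together with the zero vector. The zero members have infinite order in both cases.

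Finally, each member of $\mathcal D$ has degree at most $n$ and coefficients of $O(n(b+\log n))$ bits. So $\Pi$ has degree $n^{O(k)}$ and coefficients of $b\,n^{O(k)}$ bits. Mignotte's factor bound and Hadamard's inequality [18, Chapter 6] give a bound of the same form for $\Pi_0$ and its discriminant. $\square$

**Theorem 3.** Let $A$ and $F$ have integer entries of at most $b$ bits, and let Assumption 1 hold. There is a randomized algorithm that, given only $A$ and $F$, with probability at least $1-1/n$ returns an optimal solution of Problem 1 within time
$$\tilde O\big(n^2b+n^\omega+n\sigma^{k-1}\big).$$

*Proof:* Choose a random prime $p\in[Z,2Z]$, where $Z=(nb)^{O(k)}$ is sufficiently large. This interval contains $\Omega(Z/\log Z)$ primes, and at most $\log_2|\Delta|$ of them divide $\Delta$. So $p\nmid\Delta$ except with probability $1/(2n)$.

Reduce the input modulo $p$ in time $\tilde O(n^2b)$, and compute the Frobenius form over $\mathbb F_p$. Factor $\mu_k$ by the Cantor–Zassenhaus algorithm, which takes expected time $\tilde O(n^2)$ [18, Chapter 14]. With $O(\log n)$ restarts, the prime selection and the factorization finish within the claimed time except with probability $1/(2n)$.

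Now run Algorithm 2 over $\mathbb F_p$, where each operation takes polylogarithmic time. By Lemma 4, the feasible sets and the value $\sigma$ are those of the original instance. $\square$

Theorems 1 and 3 concern the same model of computation. For $O(\log n)$-bit data with $\sigma\le n^\gamma$, their exponents agree whenever $1+\gamma(k-1)\ge\omega$.

### C. Approximation scheme for Problem 1

The growth of the exponent with $k$ disappears if a small relative error is allowed.

**Theorem 4.** Under the hypotheses of Theorem 2, let $\eta\in(0,1]$. A randomized algorithm using $\tilde O(n^\omega+n\eta^{-2(k-1)})$ operations returns a feasible set for Problem 1. With probability at least $1-1/n$, its size is at most $(1+\eta)\sigma$.

*Proof:* Modify each call in Step 3 of Algorithm 2 as follows. Draw
$$m=\left\lceil2k^4\eta^{-2}\ln\big(4n(n+k)^{k-1}\big)\right\rceil$$
nodes independently and uniformly from $\mathcal U$. Run Algorithm 1 with the same $\mathcal H$ on the drawn nodes only, taking the cost of a node to be the number of times it was drawn. For the returned witness $\varphi$, compute $\mathcal S(\varphi)$ on all of $\mathcal U$. This set is feasible by Proposition 2. The operation count follows from Proposition 3 and (2).

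Consider a call in which an optimal set $\mathcal S^*\subseteq\mathcal U$ is feasible. The returned witness is one of the at most $(n+k)^{k-1}$ candidates of the unsampled instance, and that list does not depend on the draws. For $\mathcal X\subseteq\mathcal U$, let $\hat c(\mathcal X)$ be $|\mathcal U|/m$ times the number of draws in $\mathcal X$. By Hoeffding's inequality and (6), a fixed set $\mathcal X$ satisfies
$$\big|\hat c(\mathcal X)-|\mathcal X|\big|\le\frac{\eta|\mathcal U|}{2k^2}\le\frac{\eta\sigma}2$$
except with probability $2\exp(-m\eta^2/(2k^4))$.

With probability at least $1-1/n$, this estimate holds for $\mathcal S^*$ and for the sets of all candidates. The drawn nodes in $\mathcal S^*$ form a feasible set of the sampled instance, so $\hat c(\mathcal S(\varphi))\le\hat c(\mathcal S^*)$. It follows that $|\mathcal S(\varphi)|\le(1+\eta)\sigma$. $\square$

### D. Exact algorithm for Problem 2

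**Theorem 5.** Under the hypotheses of Theorem 2, and for fixed $r$, Problem 2 can be solved deterministically in $\tilde O\big(n^\omega+n^r\sigma_2^{\,r(k-1)+1}\big)$ operations.

*Proof:* Let $g_j$ represent $f_j$, and put $\beta=k\sum_{j=1}^r\min_\pi\ell(\pi,g_j)$. Lemma 3(a) gives $\sigma_2\le\beta\le kr\sigma_2$.

For each $j$ and each $\pi$, form the local instance for $g_j$ on $\mathcal U_\pi(\beta)$ as in Algorithm 2. Let $\Omega_j$ collect the sets $\mathcal S(\varphi)$ of all candidates, over all $\pi$. It has $O(n\sigma_2^{k-1})$ members, each of size $O(\sigma_2)$ and each blocking $f_j$. It can be listed in $\tilde O(n\sigma_2^k)$ operations.

By Proposition 1, Lemma 3(b) and Proposition 3, an optimal solution contains a member of every $\Omega_j$. Conversely, any union of one member from each $\Omega_j$ is feasible. A smallest such union is therefore optimal, and examining all choices costs $\tilde O((n\sigma_2^{k-1})^r\sigma_2)$. $\square$

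**Remark 2.** Unless $\mathrm P=\mathrm{NP}$, polynomial solvability does not extend to unbounded $r$, even for a simple spectrum. For $A=\mathrm{diag}(1,\dots,n)$, a set blocks $f$ exactly when it meets the support of $f$. Problem 2 is then the NP-hard hitting set problem [19].

## VI. Illustrative Example

Consider the network
$$\dot x_1=0,\quad\dot x_2=0,\quad\dot x_3=x_1,\quad\dot x_4=x_2,\quad\dot x_5=x_3+x_4,$$
and let $z=x_1$. The matrix $A$ is nilpotent, with Jordan blocks of sizes $2$ and $3$. Its eigenspace is spanned by $e_5$ and $e_3-e_4$, and $F$ vanishes on both. The algorithm of [6], applied outside its diagonalizability assumption, would therefore block all five nodes.

Here $k=2$, $\mu_1=s^2$, $\mu_2=s^3$ and $\pi=s$. Taking $e_4^\top$ and $e_5^\top$ as generators in (1) gives
$$g=v_1=(-s,s^2),\quad v_2=(s,0),\quad v_3=(-1,s),\quad v_4=(1,0),\quad v_5=(0,1).$$
One choice of layers is $\{4,5\},\{2,3\},\{1\}$. Then $\ell(s,g)=3$, $\mathcal U=[5]$, and $\mathcal H$ consists of the relation rows. With $h=(s^2,0)$, Algorithm 1 uses $\varphi(\zeta)=\big(\zeta/s^2,\ (s+\zeta)/s^3\big)^\top$. This is a witness exactly when $\zeta\equiv0\pmod s$.

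| Node $i$ | $v_i\varphi(\zeta)$ | Node stays unblocked when |
|---|---|---|
| 1 | $1$ | never |
| 2 | $\zeta/s$ | $\zeta\equiv0\pmod{s^2}$ |
| 3 | $1/s$ | never |
| 4 | $\zeta/s^2$ | $\zeta\equiv0\pmod{s^3}$ |
| 5 | $(s+\zeta)/s^3$ | $\zeta\equiv-s\pmod{s^3}$ |

The values $\zeta=0$ and $\zeta=-s$ give the sets $\{1,3,5\}$ and $\{1,2,3,4\}$. Hence $\sigma=3$.

Next, suppose that $x_1$ and $x_2$ are to be protected entry-wise. By symmetry, the minimal sets for $x_2$ are $\{2,4,5\}$ and $\{1,2,3,4\}$. A greedy choice of the smaller set for either state ends with all five nodes blocked. The algorithm of Theorem 5 returns the optimum $\{1,2,3,4\}$.

## VII. Conclusion

For a fixed bound $k$ on the geometric multiplicities, vector-wise functional privacy can be optimized in $\tilde O(n^\omega+n\sigma^{k-1})$ operations without diagonalizability, given the eigenvalues. For integer data, randomization makes the eigenvalues unnecessary, and under SETH the resulting worst-case exponent $k$ is optimal for every $k\ge3$. The algorithms use exact arithmetic, and their behavior under rounding errors is not addressed here. The optimal exponents for Problem 2 and for the special case $F=I$ are not determined by these results.
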